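# CRITICAL MOMENTS OF THE RUNNING TIME FOR PARTICLE FILTERING WITH A LIKELIHOOD THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Schön and Ljung obtained convergence of particle estimates of unbounded functions by repropagating the particles until the sum of their likelihoods reaches a threshold. For suitable thresholds, the probability of a repropagation vanishes as the number $N$ of particles grows. We determine how far this extends to moments of the number of repropagations, at a fixed time and for a fixed observation record. We assume continuous positive likelihoods of order $\mathcal O(|x|^{-4})$, and additive process noise from a class containing the Gaussian, Laplace and Student laws. Under a nondegeneracy condition, an integral test gives the exact order at which the moments become infinite. For a threshold independent of $N$, outside a boundary case, the mean is then either exponentially small or infinite for every $N$. For a standard Gaussian random walk in Laplace noise and a small threshold, the critical order at time $t\ge2$ is $1/t$ for all $N\ge2$. For thresholds proportional to $N$ and $t\geq 2$, under a further Lipschitz condition, the mean is either exponentially small for all small proportionality constants or superexponentially large for all of them.

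**Keywords:** Nonlinear filters, particle filter, running time, lower bounds, heavy tails

## 1. INTRODUCTION

Let a state $x_t\in\mathbb R^d$ and an output $y_t$ obey

$$x_t=f_t(x_{t-1})+v_t,\qquad y_t=h_t(x_t)+e_t. \tag{1}$$

Here $f_t$ and $h_t$ are measurable, $x_0$ has law $\pi_0$, and the noises have densities $p_v$ and $p_e$. The initial state and all noise variables are independent. A particle filter (Gordon *et al.* 1993) approximates $\hat x_t=\mathrm E(x_t|y_{1:t})$ by a weighted mean $\hat x_t^N$ of $N$ simulated states.

The classical error bounds concern bounded functions of the state (Crisan and Doucet 2002, Del Moral 2004). Hu *et al.* (2007) treated the state itself and obtained

$$\mathrm E|\hat x_t^N-\hat x_t|^4=\mathcal O(N^{-2}). \tag{2}$$

To do so they added a loop, which repeats the propagation until the likelihoods sum to at least a threshold $\gamma_t$.

Let $T_t$ be the number of passes through this loop at time $t$. Hu *et al.* give two reasons to regard the loop as harmless. For suitable thresholds, $\Pr(T_t>1)\to0$. Also, in their simulation with one fixed record, the average number of interventions falls as $N$ grows. This suggests the stronger statement

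$$\mathrm E(T_t-1)\to0\quad\text{as }N\to\infty. \tag{3}$$

A bound of this kind is needed if (2) is to be read as a rate in terms of mean computational work. We show that (3) fails for some very simple systems, and we locate the boundary.

The same loop is used in (Hu *et al.* 2008, Hu *et al.* 2011, Mbalawata and Särkkä 2014), but we know of no published analysis of the moments of $T_t$. The closest work is by Dau and Chopin (2023), who show that rejection sampling in particle smoothers can have a running time with infinite mean or variance. Like them, we study negative moments of an acceptance probability. Our additional difficulty is that each loop changes the law of all later particles. Other filters that simulate until a target is reached appear in (Le Gland and Oudjane 2004, Del Moral *et al.* 2015). Sherlock *et al.* (2026) note that the latter may have infinite mean running time, and they cap it.

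Throughout, the record $y_{1:t}$ is fixed, and $\mathrm E$ and $\Pr$ refer to the algorithm. Write $(\nu,\phi)=\int\phi\,d\nu$ and

$$\rho_t(x)=p_e(y_t-h_t(x)),\qquad K_t(x,dz)=p_v(z-f_t(x))\,dz.$$

Starting from $\pi_{0|0}=\pi_0$, the exact predictor and filter satisfy

$$(\pi_{t|t-1},\phi)=(\pi_{t-1|t-1},K_t\phi),\qquad(\pi_{t|t},\phi)=(\pi_{t|t-1},\rho_t\phi)/Z_t, \tag{4}$$

where $Z_t=(\pi_{t|t-1},\rho_t)$ is the predictive likelihood.

## 2. A PARTICLE FILTER WITH A THRESHOLD

**Algorithm 1** (Hu *et al.* 2007).

1. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $t=1$.
2. Draw $\tilde x_t^i\sim K_t(x_{t-1}^i,\cdot)$ independently for $i=1,\dots,N$.
3. If $\sum_i\rho_t(\tilde x_t^i)<\gamma_t$, return to step 2. Otherwise accept the particles, and set $w_t^i=\rho_t(\tilde x_t^i)/\sum_j\rho_t(\tilde x_t^j)$ and $\hat x_t^N=\sum_iw_t^i\tilde x_t^i$.
4. Draw $x_t^1,\dots,x_t^N$ independently from $\sum_iw_t^i\delta_{\tilde x_t^i}$. Increase $t$ and go to step 2.

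From now on $\tilde x_t^i$ denotes an accepted particle. The algorithm without the test is called the *plain* filter.

Hu *et al.* state the test for the sum of the likelihoods, while their proof uses it as a bound on the average. We therefore treat both *fixed* thresholds, which do not depend on $N$, and *proportional* thresholds $\gamma_t=N\theta$. Put

$$m_t=\sup_x\rho_t(x),\qquad k_t=\lceil\gamma_t/m_t\rceil.$$

At least $k_t$ particles must contribute to an accepted sum. We call $N$ *admissible* if $\gamma_s<(N-1)m_s$ for all $s\le t$, so that $N-1$ well placed particles can pass the test.

The loop never replaces the parents $x_{t-1}^i$. If resampling has produced $N$ copies of one poor particle, the loop waits until the noise brings $k_t$ of them back at once. Theorem 1 shows that this event alone determines the critical moment.

## 3. THE MAIN RESULTS

We use the following conditions.

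**H1.** For $s\le t$, the function $\rho_s$ is continuous and positive, and $\sup_x|x|^4\rho_s(x)<\infty$.

**H2.** The density $p_v$ is bounded, and for each $\varepsilon\in(0,1)$ there is a $c$ such that

$$p_v(z+w)\le e^{c(1+|w|^2)}p_v(z)^{1-\varepsilon}\quad\text{for all }z,w.$$

The decay condition in H1 is the one under which Hu *et al.* obtain (2). Condition H2 holds for nondegenerate Gaussian, Laplace and Student densities and their finite mixtures. It forces $p_v>0$, so each loop ends almost surely when $N$ is admissible.

The difficulty of returning from $x$ to a bounded set is measured by

$$U_t(x)=\frac{\sup_zp_v(z)}{p_v(-f_t(x))}\ge1.$$

For integers $n\ge1$, define

$$a_t(n)=\sup\{a\ge0:(\pi_{t-1|t-2},\rho_{t-1}^{\,n}U_t^a)<\infty\},\quad t\ge2, \tag{5a}$$

$$a_1(n)=\sup\{a\ge0:(\pi_0,U_1^{a/n})<\infty\}. \tag{5b}$$

These numbers depend only on the system and the record. They are nondecreasing in $n$, with limit $a_t(\infty)\in[0,\infty]$. The upper bounds in Theorems 1 and 2 need a nondegeneracy condition.

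**H3.** No ratio $\gamma_s/m_s$ with $s\le t$ is an integer, and $a_s(1)>0$ for $s<t$.

**Theorem 1.** Assume H1 and H2, and let $N$ be admissible.

(a) If $r>a_t(N)/k_t$, then $\mathrm ET_t^r=\infty$.

(b) If $0<r<a_t(N)/k_t$ and H3 holds, then $\mathrm ET_t^r<\infty$.

**Theorem 2.** Assume H1 and H2, and let the thresholds be fixed.

(a) If $a_t(\infty)<k_t$, then $\mathrm ET_t=\infty$ for every admissible $N$.

(b) If $a_t(\infty)>k_t$ and H3 holds, then $\mathrm E(T_t-1)\le e^{-cN}$ for some $c>0$ and all large $N$.

PROOF. See Appendix A.

*Remark 1.* Jensen's inequality gives $a_s(n)\le na_s(1)$. So if $a_s(1)=0$, then $T_s$ has no finite moment of positive order. Whenever the ratios $\gamma_s/m_s$ are not integers, the total $T_1+\dots+T_t$ therefore has critical moment $\min_{s\le t}a_s(N)/k_s$.

For proportional thresholds, $k_t$ grows with $N$, and the deciding condition is pointwise:

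$$\sup_x\rho_{t-1}(x)U_t(x)^b<\infty\quad\text{for some }b>0. \tag{6}$$

**Theorem 3.** Assume H1 and H2. Let $t\ge2$ and $\gamma_s=N\theta$, where $0<\theta<\min_{s\le t}Z_s$.

(a) If (6) holds and $\theta$ is small enough, then $\mathrm E(T_t-1)\le e^{-cN}$ for some $c>0$ and all large $N$.

(b) Suppose (6) fails, and that $\log\rho_{t-1}$ and $\log U_t$ are Lipschitz on each ball $\{|x|\le R\}$, with constants at most polynomial in $R$. Then $N^{-1}\log\mathrm ET_t\to\infty$ for every $\theta$ in the stated range, where $\mathrm ET_t=\infty$ is allowed.

PROOF. See Appendix B.

*Remark 2.* If both noises are Gaussian, (6) is equivalent to $|f_t(x)|\le c(1+|h_{t-1}(x)|)$. The dynamics must not grow faster than the sensor.

Neither removing the loop, nor capping it, nor changing its stopping rule gives both (2) and a finite mean cost in general.

**Proposition 1.** Let $d=1$, $f_1(x)=\exp(x^4)$ and $h_1(x)=x$, with $x_0,v_1,e_1$ standard normal, so that H1 and H2 hold. After step 1, let any rule generate a finite random number $M$ of points $f_1(x_0^{j_l})+\xi_l$. Here the $\xi_l$ are independent standard normal variables and the indices $j_l$ are arbitrary. If the output $\check x$ lies in the convex hull of these points, then for every $N$,

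$$\mathrm E|\check x-\hat x_1|^4+\mathrm E(\log M)^2=\infty.$$

It does suffice to draw the parents again, as is done in the filters of (Le Gland and Oudjane 2004, Del Moral *et al.* 2015).

**Proposition 2.** Assume H1 and H2, and let each $f_s$ be locally bounded. After a failed test, repeat the draw of the parents (step 4, or step 1 at time one) as well as step 2. There are $\theta_1,\dots,\theta_t,c>0$, depending on the system and the record, such that for $\gamma_s=N\theta_s$ every pass is accepted with conditional probability at least $1-e^{-cN}$, and (2) holds.

PROOF. See Appendix C.

## 4. ILLUSTRATION

For asymptotically linear systems, (5a) reduces to a Riccati recursion in which the last measurement is counted $N$ times.

**Proposition 3.** Assume H1. Let $x_0$ and $v_s$ be Gaussian with covariances $\Sigma_0,Q\succ0$, and let $f_s$ be locally bounded. Suppose that, as $|x|\to\infty$,

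$$f_s(x)=Ax+o(|x|),\qquad\log\rho_s(x)=-\tfrac12x^TJx+o(|x|^2),$$

with $J\succeq0$. Put $\Sigma_1=A\Sigma_0A^T+Q$ and $\Sigma_{s+1}=A(\Sigma_s^{-1}+J)^{-1}A^T+Q$ for $s\ge1$. Then, for $t\ge2$ and with $1/0=\infty$,

$$a_t(N)=1\big/\lambda_{\max}\!\left(Q^{-1}A(\Sigma_{t-1}^{-1}+NJ)^{-1}A^T\right). \tag{7}$$

PROOF. See Appendix C.

*A random walk in Laplace noise.* Consider

$$x_t=x_{t-1}+v_t,\qquad y_t=x_t+e_t, \tag{8}$$

with $x_0,v_t\sim\mathcal N(0,1)$ and $p_e(e)=\frac12e^{-|e|}$. Then $J=0$ and $\Sigma_s=s+1$, so $a_t(N)=1/t$ for $t\ge2$. Take $\gamma_s=10^{-4}$, the value used by Hu *et al.* Then $k_t=1$ and H3 holds. For every record, every $N\ge2$ and every $t\ge2$,

$$\mathrm ET_t^r<\infty\ \text{ if }r<1/t,\qquad\mathrm ET_t^r=\infty\ \text{ if }r>1/t.$$

Adding particles does not move the critical order. The same conclusion holds for standard Student measurement noise with at least three degrees of freedom.

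*A random walk in Gaussian noise.* Now take $e_t\sim\mathcal N(0,100)$ in (8), so that $m_s=m=(200\pi)^{-1/2}$. Formula (7) gives $a_t(N)=\Sigma_{t-1}^{-1}+N/100$. Fixed thresholds satisfying H3 therefore give (3).

Consider instead $\gamma_s=N\theta$ with $\theta=m/50$. Since $\Sigma_s<10.6$, we have $Z_s\ge0.95\,m\,e^{-\nu_s^2/2}$, where $\nu_s$ is the standardized innovation. Hence $\theta<Z_s$ whenever $|\nu_s|\le2.7$, which covers more than 99% of observations.

Here $k_t=\lceil N/50\rceil$. For $t\ge3$ we have $\Sigma_{t-1}>2$, and so $a_t(N)<k_t$. Thus $\mathrm ET_t=\infty$ for every $N\ge2$. Since (6) holds, the smallness of $\theta$ in Theorem 3(a) cannot be dropped.

*The benchmark of Hu et al.* In their example the noises and the initial state are Gaussian, $f_t(x)-x/2$ is bounded, and $h_t(x)=x^2/20$. The log-likelihood decreases like $-x^4$, so $a_t(N)=\infty$ for $t\ge2$. Their variances give $a_1(N)=8N$. Theorem 2(b) thus proves, for almost every record, the decay seen in their Figure 1.

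## 5. CONCLUDING COMMENTS

The statement $\Pr(T_t>1)\to0$ does not in general extend to the mean of $T_t-1$. By the first example, there is no positive order of moments to which it extends for all $t$. Under H1–H3 the critical order is exactly $a_t(N)/k_t$.

For thresholds as in Theorems 2 and 3, interventions are exponentially rare in $N$. A simulation with many particles will therefore seldom reveal an infinite mean.

The results concern multinomial resampling at a fixed time. We have not decided the boundary cases $r=a_t(N)/k_t$ and $a_t(\infty)=k_t$. For integer ratios $\gamma_s/m_s$, Theorems 1 and 2 give only their parts (a).

## Appendix A. PROOF OF THEOREMS 1 AND 2

The letter $c$ denotes a positive constant that may change from line to line. It may depend on the system, the record, $t$, the thresholds and the exponents in use. It does not depend on $N$ or, except in Lemma 1, on $\phi$. Constants $c_N>0$ may also depend on $N$. Put $\psi(z)=1+|z|^2$.

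### A.1 Preliminaries

Applying H2 in both directions between $-f_s(x)$ and $z-f_s(x)$ gives, for every $\varepsilon>0$,

$$e^{-c\psi(z)}U_s(x)^{-1-\varepsilon}\le p_v(z-f_s(x))\le e^{c\psi(z)}U_s(x)^{-1+\varepsilon}. \tag{A.1}$$

Integrating the lower bound against $\pi_{s-1|s-1}$ gives

$$\pi_{s|s-1}(dz)\ge e^{-c\psi(z)}dz. \tag{A.2}$$

Let $P_s$ be the probability that a pass at time $s$ is accepted, given the parents. Conditionally, $T_s$ is geometric with parameter $P_s$. So $P_sT_s\ge1/2$ with conditional probability at least $1/2$, and $P_sT_s$ is stochastically at most one plus a unit exponential variable. Therefore

$$c^{-1}\mathrm EP_s^{-r}\le\mathrm ET_s^r\le c\,\mathrm EP_s^{-r}. \tag{A.3}$$

Let $\delta_s=\gamma_s-(k_s-1)m_s>0$ and $C_s=\{\rho_s\ge\delta_s/N\}$. An accepted pass has at least $k_s$ particles in $C_s$, since otherwise its sum is below $(k_s-1)m_s+\delta_s=\gamma_s$. By H1,

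$$\psi\le c\sqrt N\quad\text{on }C_s. \tag{A.4}$$

A union bound and (A.1) now give, for $0<\varepsilon<1$,

$$P_s\le c_N\Big(\min_jU_s(x_{s-1}^j)\Big)^{-(1-\varepsilon)k_s}. \tag{A.5}$$

If $\gamma_s/m_s$ is not an integer, the set $\{\rho_s>\gamma_s/k_s\}$ is nonempty and open. Any $k_s$ particles in it ensure acceptance. Hence, for every index set $I$ of size $k_s$,

$$P_s^{-1}\le c\prod_{i\in I}U_s(x_{s-1}^i)^{1+\varepsilon}. \tag{A.6}$$

We also need a standard exponential inequality, see e.g. (Del Moral 2004). Its proof is short enough to include.

**Lemma 1.** Let $\bar x_s^i$ be the propagated particles of the plain filter. For bounded $\phi$ and all $\eta>0$,

$$\Pr\Big(\Big|\frac1N\sum_i\phi(\bar x_s^i)-(\pi_{s|s-1},\phi)\Big|>\eta\Big)\le ce^{-N\eta^2/c}.$$

If $\gamma_s\le N\theta_s$ with $\theta_s<Z_s$ for $s\le t$, then

$$\Pr\big(\max_{s\le t}T_s>1\big)\le ce^{-N/c}, \tag{A.7}$$

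where $c$ depends on the thresholds only through the $\theta_s$.

PROOF. We may assume $\eta\le2\sup|\phi|$. For $s=1$, use Hoeffding's inequality. For $s\ge2$, condition on the weighted particles at time $s-1$. The $\bar x_s^i$ are then independent and identically distributed, so Hoeffding's inequality controls the deviation from the conditional mean.

That mean differs from $(\pi_{s|s-1},\phi)$ by more than $\eta/2$ only in two cases. Either the average of $\rho_{s-1}$ at time $s-1$ is below $Z_{s-1}/2$, or the average of the centred function $\rho_{s-1}[K_s\phi-(\pi_{s|s-1},\phi)]$ exceeds $\eta Z_{s-1}/4$ in modulus. Induction bounds both probabilities.

For (A.7), couple the two filters so that they agree until the first failed test, and take $\phi=\rho_s$. □

### A.2 The lower bound

**Lemma 2.** For admissible $N$, $1\le s<t$ and $\phi\ge0$,

$$\mathrm E\phi(\tilde x_s^1)\ge c_N(\pi_{s|s-1},\phi).$$

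PROOF. Choose $D_0$ with $\pi_0(D_0)>0$. For $1\le u\le s$, choose $D_u\subset\{\rho_u>\gamma_u/(N-1)\}$ of positive Lebesgue measure. Shrink the sets so that $U_{u+1}$ is bounded on $D_u$ for $0\le u<s$. By (A.1), $K_u(\cdot,D_u)$ is bounded away from zero on $D_{u-1}$.

Restrict the expectation to the event on which

- particles $2,\dots,N$ start in $D_0$ and land in $D_u$ in the first pass at each time $u\le s$;
- each resampling before time $s$ gives $x_u^i=\tilde x_u^i$ for all $i$.

These first passes are accepted wherever particle 1 lands. The prescribed resampling at time $u$ has probability $\prod_iw_u^i\ge c_N\rho_u(\tilde x_u^1)$. Integrating out the other particles leaves at least

$$c_N\int\pi_0(dz_0)\prod_{u=1}^sK_u(z_{u-1},dz_u)\prod_{u=1}^{s-1}\rho_u(z_u)\,\phi(z_s).$$

By (4), this is a positive multiple of $(\pi_{s|s-1},\phi)$. □

*Proof of Theorems 1(a) and 2(a).* Choose $\varepsilon$ so that $a=(1-\varepsilon)k_tr>a_t(N)$.

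Let $t\ge2$. Resampling selects $\tilde x_{t-1}^1$ all $N$ times with probability at least $(\rho_{t-1}(\tilde x_{t-1}^1)/(Nm_{t-1}))^N$. By (A.3), (A.5) and Lemma 2,

$$\mathrm ET_t^r\ge c_N(\pi_{t-1|t-2},\rho_{t-1}^NU_t^a)=\infty.$$

Let $t=1$ and suppose $\mathrm ET_1^r<\infty$. Then $\min_jU_1(x_0^j)$ has a finite moment of order $a$, so $\pi_0(U_1>u)^N\le c_Nu^{-a}$. Hence $(\pi_0,U_1^b)<\infty$ for every $b<a/N$, which contradicts $a>a_1(N)$.

Theorem 2(a) is the case $r=1$, since $a_t(N)\le a_t(\infty)$. □

### A.3 The upper bound

In this subsection H3 holds and the thresholds are fixed. The accepted particles have been conditioned on events whose probabilities may be arbitrarily small. The next lemma shows that their tails are nevertheless controlled by the exact predictor, with a constant that is subexponential in $N$.

**Lemma 3.** For $1\le s<t$, $q>1$, admissible $N$ and $\phi\ge0$,

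$$\mathrm E\sum_i\phi(\tilde x_s^i)\le e^{c\sqrt N}(\pi_{s|s-1},\phi^q)^{1/q}. \tag{A.8}$$

PROOF. Put $V_s=\max_jU_s(x_{s-1}^j)$, $W_s=V_1\cdots V_s$ and $W_0=1$.

(1). Given the history $\mathcal F_{s-1}$ up to the draw of the parents, the accepted particles have a law bounded by

$$\sum_{|I|=k_s}P_s^{-1}\prod_{i\in I}1_{C_s}(z^i)\prod_{i=1}^NK_s(x_{s-1}^i,dz^i).$$

In the term indexed by $I$, apply (A.6) with that same $I$, and apply the upper bound in (A.1) for $i\in I$. The powers of $U_s$ cancel, up to a factor of at most $V_s^{2\varepsilon k_s}$. By (A.2) and (A.4),

$$e^{c\psi(z)}1_{C_s}(z)\,dz\le e^{c\sqrt N}\pi_{s|s-1}(dz).$$

After renaming $\varepsilon$, the law is therefore at most

$$e^{c\sqrt N}V_s^\varepsilon\sum_{|I|=k_s}\ \prod_{i\in I}\pi_{s|s-1}(dz^i)\prod_{i\notin I}K_s(x_{s-1}^i,dz^i).$$

There are at most $N^{k_s}$ terms. Thus, for every $\varepsilon>0$,

$$\mathrm E\Big[\sum_i\phi(\tilde x_s^i)\Big|\mathcal F_{s-1}\Big]\le e^{c\sqrt N}V_s^\varepsilon\Big[(\pi_{s|s-1},\phi)+\sum_jK_s\phi(x_{s-1}^j)\Big]. \tag{A.9}$$

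(2). We claim that, for every $\varepsilon>0$,

$$\mathrm E\Big[W_s^{-\varepsilon}\sum_i\phi(\tilde x_s^i)\Big]\le e^{c\sqrt N}(\pi_{s|s-1},\phi). \tag{A.10}$$

For $s=1$ this follows directly from (A.9). For $s\ge2$, multiply (A.9) by $W_s^{-\varepsilon}$, which is $\mathcal F_{s-1}$-measurable. The remaining factor $W_{s-1}^{-\varepsilon}\le1$ is known before the resampling at time $s-1$.

As in (Hu *et al.* 2007), the test gives $w_{s-1}^i\le\rho_{s-1}(\tilde x_{s-1}^i)/\gamma_{s-1}$. So the mean of $\sum_jK_s\phi(x_{s-1}^j)$ over that resampling is at most

$$\frac N{\gamma_{s-1}}\sum_i(\rho_{s-1}K_s\phi)(\tilde x_{s-1}^i).$$

The claim follows by induction, because $(\pi_{s-1|s-2},\rho_{s-1}K_s\phi)=Z_{s-1}(\pi_{s|s-1},\phi)$.

(3). Suppose that, for some $b>0$,

$$\mathrm EV_u^b\le e^{c\sqrt N},\qquad u\le s. \tag{A.11}$$

Then $\mathrm EW_s^{b/s}\le e^{c\sqrt N}$. With $\varepsilon=(q-1)b/s$, Hölder's inequality gives

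$$\mathrm E\sum_i\phi(\tilde x_s^i)\le\Big(\mathrm E\Big[W_s^{-\varepsilon}\sum_i\phi^q(\tilde x_s^i)\Big]\Big)^{1/q}\big(N\,\mathrm EW_s^{b/s}\big)^{1-1/q}.$$

Together with (A.10), this proves (A.8) at time $s$.

For $s=1$, (A.11) holds because $\mathrm EV_1^b\le N(\pi_0,U_1^b)$ and $a_1(1)>0$. If it holds at time $s$ and $s+1<t$, then (A.8) with $q=2$ gives

$$\mathrm EV_{s+1}^b\le\frac N{\gamma_s}\mathrm E\sum_i(\rho_sU_{s+1}^b)(\tilde x_s^i)\le e^{c\sqrt N}(\pi_{s|s-1},\rho_s^2U_{s+1}^{2b})^{1/2}.$$

The last integral is finite once $b$ is reduced below $a_{s+1}(1)/2$. This completes the induction. □

**Lemma 4.** If $n\ge k_t$ and $0<r<a_t(n)/k_t$, then $\mathrm ET_t^r\le e^{c\sqrt N}$ for all admissible $N\ge n$.

PROOF. Choose $\varepsilon>0$ and $q>1$ so that $a=(1+\varepsilon)k_tr$ satisfies $qa<a_t(n)$. In (A.6), let $I$ index the $k_t$ smallest values of $U_t$ among the first $n$ parents. Then

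$$P_t^{-r}\le c\prod_{j=1}^nU_t(x_{t-1}^j)^{a/n}.$$

For $t=1$, the product has the finite mean $(\pi_0,U_1^{a/n})^n$. For $t\ge2$, its mean over the resampling is

$$\Big(\sum_iw_{t-1}^iU_t(\tilde x_{t-1}^i)^{a/n}\Big)^n\le\frac{N^{n-1}}{\gamma_{t-1}^n}\sum_i(\rho_{t-1}^nU_t^a)(\tilde x_{t-1}^i).$$

Apply Lemma 3 to $\phi=\rho_{t-1}^nU_t^a$. The function $\phi^q\le c\rho_{t-1}^nU_t^{qa}$ is integrable by (5a), and (A.3) finishes the proof. □

*Proof of Theorems 1(b) and 2(b).* For the first, take $n=N$ in Lemma 4. For the second, choose $n\ge k_t$ and $r$ with $1<r<a_t(n)/k_t$. Hölder's inequality, Lemma 4 and (A.7) give, for large $N$,

$$\mathrm E(T_t-1)\le(\mathrm ET_t^r)^{1/r}\Pr(T_t>1)^{1-1/r}\le e^{c\sqrt N-N/c}.\qquad\square$$

## Appendix B. PROOF OF THEOREM 3

*Part (a).* Let $\theta\le\frac12\min_{s\le t}Z_s$. In this part the constants do not depend on $\theta$. A pass is accepted if $\ell=\lceil2N\theta/m_t\rceil\le N$ particles land in $\{\rho_t>m_t/2\}$. Choose the $\ell$ parents with the smallest $U_t$, and use (A.1) with $\varepsilon=1$. This gives

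$$P_t^{-2}\le c^\ell\prod_{j=1}^NU_t(x_{t-1}^j)^{4\ell/N}.$$

By (6) and the test at time $t-1$, we have $\sum_iw_{t-1}^iU_t(\tilde x_{t-1}^i)^b\le c/\theta$. For small $\theta$ and large $N$, also $4\ell\le bN$. Averaging over the resampling and using Jensen's inequality, we obtain

$$\mathrm ET_t^2\le2c^\ell(c/\theta)^{4\ell/b}.$$

Hence $\limsup_NN^{-1}\log\mathrm ET_t^2=\mathcal O(\theta\log(1/\theta))$ as $\theta\to0$. The rate in (A.7), taken with $\theta_s=Z_s/2$, does not depend on $\theta$. The claim follows from $\mathrm E(T_t-1)\le(\mathrm ET_t^2)^{1/2}\Pr(T_t>1)^{1/2}$.

*Part (b).* Write $\rho=\rho_{t-1}$ and $U=U_t$, and fix a point $x$. Constants may now depend on $\theta$, but not on $x$.

By the Lipschitz assumption, there is a ball $D$ about $x$, of radius $c^{-1}(2+|x|)^{-c}\le1$, on which $\rho\ge\rho(x)/e$ and $U\ge U(x)/e$. Put $\beta=\pi_{t-1|t-2}(D)$. By (A.2) and H1,

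$$\log(2/\beta)\le c\psi(x)\le c\rho(x)^{-1/2}.$$

We can therefore choose $\eta=\rho(x)^{1/2}/c$ so that $\eta\log(2/\beta)\le1$ and $(1-\eta)Z_{t-1}>\theta$. Fix $\theta'$ strictly between $\theta$ and $(1-\eta)Z_{t-1}$.

Given the weighted particles at time $t-2$, the particles of the first pass at time $t-1$ are independent with a common law $\mu_N$. For $t=2$ no conditioning is needed, and $\mu_N=\pi_{1|0}$. By Lemma 1, with probability tending to one,

$$\mu_N(D)\ge\beta/2,\qquad(1-\eta)(\mu_N,\rho)\ge\theta'.$$

On this event, the first $\lceil\eta N\rceil$ particles all land in $D$ with conditional probability at least $(\beta/2)e^{-N}$. Independently, the likelihoods of the others sum to at least $N\theta$ with probability tending to one, by Hoeffding's inequality.

When both happen, the pass is accepted and $D$ receives weight at least $\eta\rho(x)/(em_{t-1})$. So, for large $N$,

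$$\Pr(x_{t-1}^j\in D\text{ for all }j)\ge\frac\beta8\left(\frac{\rho(x)^{3/2}}c\right)^N.$$

Acceptance at time $t$ requires at least $\kappa N$ particles in the compact set $\{\rho_t\ge\theta/2\}$, where $\kappa=\theta/(2m_t)$. If all parents lie in $D$, then (A.1) and a union bound give $P_t\le2^N(cU(x)^{-1/2})^{\kappa N}$. Since $\mathrm ET_t=\mathrm EP_t^{-1}$,

$$\liminf_{N\to\infty}\frac1N\log\mathrm ET_t\ge\frac32\log\big(\rho(x)U(x)^{\kappa/3}\big)-c.$$

As (6) fails, the right side is unbounded above in $x$. □

## Appendix C. PROOF OF THE PROPOSITIONS

*Proof of Proposition 1.* Let $\zeta=\sup_{l\ge1}(|\xi_l|-2\sqrt{\log l})$. Then $\Pr(\zeta>u)\le2e^{-u^2/2}\sum_ll^{-2}$ for $u\ge0$, so $\zeta$ has all moments. The convex hull condition gives

$$\min_{j\le N}f_1(x_0^j)\le|\check x|+\zeta+2\sqrt{\log M}.$$

The left side exceeds $\exp(u^4)$ with probability $\Pr(|x_0^1|>u)^N$, which is at least $e^{-Nu^2}$ for large $u$. Its fourth moment is therefore infinite. Since $\hat x_1$ is finite, the claim follows. □

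*Proof of Proposition 2.* Put $\theta_1=Z_1/2$ and, recursively,

$$D_{s-1}=\{\rho_{s-1}\ge\theta_{s-1}/2\},\qquad\theta_s=\min\Big\{\tfrac12Z_s,\ \tfrac14\inf_{D_{s-1}}K_s\rho_s\Big\}.$$

The set $D_{s-1}$ is compact, so $f_s$ is bounded on it. By H2, so is $U_s$, and (A.1) gives $\theta_s>0$.

An accepted pass at time $s-1$ gives $D_{s-1}$ weight at least $1/2$. Each pass at time $s$ thus consists of $N$ conditionally independent particles with mean likelihood at least $2\theta_s$. This also holds for $s=1$. By Hoeffding's inequality, the pass fails with probability at most $\exp(-2N\theta_s^2/m_s^2)$.

The function $\phi(x)=\rho_t(x)(x-\hat x_t)$ is bounded by H1, and $(\pi_{t|t-1},\phi)=0$. The test gives

$$|\hat x_t^N-\hat x_t|\le\frac1{\theta_t}\Big|\frac1N\sum_i\phi(\tilde x_t^i)\Big|.$$

The right side is bounded. Outside an event of probability at most $te^{-cN}$, it equals the corresponding quantity for the plain filter. By Lemma 1, applied to each component, that quantity has fourth moment $\mathcal O(N^{-2})$. □

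*Proof of Proposition 3.* Up to a positive factor, the integral in (5a) with $n=N$ equals $\int\exp(-\frac12S_a(z)+o(|z|^2))\,dz$ over $z=(z_0,\dots,z_{t-1})$. The remainder is locally bounded, and

$$\begin{aligned}S_a(z)={}&z_0^T\Sigma_0^{-1}z_0+\sum_{s=1}^{t-1}(z_s-Az_{s-1})^TQ^{-1}(z_s-Az_{s-1})\\&+\sum_{s=1}^{t-2}z_s^TJz_s+z_{t-1}^T(NJ-aA^TQ^{-1}A)z_{t-1}.\end{aligned}$$

This form is strictly convex in $z_0,\dots,z_{t-2}$. Minimizing over these variables in turn produces the Riccati recursion and leaves

$$z_{t-1}^T\big(\Sigma_{t-1}^{-1}+NJ-aA^TQ^{-1}A\big)z_{t-1}.$$

If $a$ is below the value in (7), then $S_a$ is positive definite and the integral converges. If $a$ is above it, then $S_a(z)\le-|z|^2/c$ on an open cone and the integral diverges. □

## REFERENCES

Crisan, D. and A. Doucet (2002). A survey of convergence results on particle filtering methods for practitioners. *IEEE Transactions on Signal Processing* **50**(3), 736–746.

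Dau, H.-D. and N. Chopin (2023). On backward smoothing algorithms. *Annals of Statistics* **51**(5). arXiv:2207.00976.

Del Moral, P. (2004). *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer. New York, USA.

Del Moral, P., A. Jasra, A. Lee, C. Yau and X. Zhang (2015). The alive particle filter and its use in particle Markov chain Monte Carlo. *Stochastic Analysis and Applications* **33**(6), 943–974.

Gordon, N. J., D. J. Salmond and A. F. M. Smith (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F* **140**(2), 107–113.

Hu, X.-L., T. B. Schön and L. Ljung (2007). A basic convergence result for particle filtering. In: *7th IFAC Symposium on Nonlinear Control Systems*.

Hu, X.-L., T. B. Schön and L. Ljung (2008). A basic convergence result for particle filtering. *IEEE Transactions on Signal Processing* **56**(4), 1337–1348.

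Hu, X.-L., T. B. Schön and L. Ljung (2011). A general convergence result for particle filtering. *IEEE Transactions on Signal Processing* **59**(7), 3424–3429.

Le Gland, F. and N. Oudjane (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability* **14**(1), 144–187.

Mbalawata, I. S. and S. Särkkä (2014). Weight moment conditions for $L^4$ convergence of particle filters for unbounded test functions. In: *Proceedings of EUSIPCO*.

Sherlock, C., A. Golightly and A. Lee (2026). Robust, partially alive particle Metropolis-Hastings via the Frankenfilter. arXiv:2601.23173.
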